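\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newtheorem{ass}[theorem]{General Assumption}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dfree}{d_{\mathrm{free}}}
\newcommand{\spann}[1]{\langle #1\rangle}

\title{A Mass Formula for Self-Dual Convolutional Codes\\ and the Existence of Good Ones}
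\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We count the self-dual convolutional codes of every length $n$ and degree $\delta$ over every finite field $\F_q$, both for module duality and for sequence duality. The generating function in $\delta$ is an explicit finite product. We then bound the free distance, for sequence duality with any $q$ and for module duality with odd $q$. For every fixed length $n\geq56$ at which self-dual codes exist, almost all of them have free distance at least $\delta/\log_q(\sqrt q+1)-O(\log\delta)$. This is the Costello bound for unrestricted time-varying codes of rate $1/2$. For smaller lengths ($n\ge4$ under module duality) the free distance of almost all self-dual codes still grows linearly in $\delta$. The results include the binary Type~II codes.

\section{Introduction}\label{S-Intro}

The theory of self-dual block codes rests on two tools. The MacWilliams Identity restricts the possible weight enumerators, and the mass formula says how many codes there are. The second tool certifies that a classification is complete~\cite{RS98}. It also leads to the theorem of MacWilliams, Sloane and Thompson~\cite{MST72} that binary self-dual codes, and even doubly even ones, reach the Gilbert--Varshamov bound.

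For convolutional codes the first tool is available. Gluesing-Luerssen and Schneider~\cite{GS08} conjectured a MacWilliams Identity for the weight adjacency matrix and proved it when the code or its dual has no Forney index above one. They settled the general case in~\cite{GS09}; see also Forney~\cite{Fo11}. Much less is known about self-dual convolutional codes themselves. Calderbank, Forney and Vardy~\cite{CFV99} and Johannesson, St{\aa}hl and Wittenmark~\cite{JSW00} found individual Type~II codes. Heri, Lieb and Rosenthal~\cite{HLR} gave constructions and classified the self-dual codes for some small parameters. We know of no general mass formula in this literature, and of no counterpart to the theorem of~\cite{MST72}.

This paper provides both. Our starting point is the automorphism $P$ of the state space that appears in the identity of~\cite{GS08}, where it accounts for the choice of two encoders. For a self-dual code only one encoder is involved, and $P$ becomes a nondegenerate bilinear form on the states. With respect to this form, one section of the trellis is a self-dual block code of length $n+2\delta$.

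The mass formula, Theorem~\ref{T-mass}, holds for all $n$, $\delta$, $q$ and for both usual notions of duality. For instance, under sequence duality the number of binary self-dual codes of length $n=2k$ and degree $\delta$ is the coefficient of $T^\delta$ in
\[
  \prod_{i=1}^{k-1}(2^i+1)\cdot(1+2^kT)\prod_{i=1}^{k}\frac{1-2^iT^2}{1-4^iT^2}.
\]
The distance result, Theorem~\ref{T-dist}, concerns sequence duality with any $q$ and module duality with odd $q$. If $n\ge56$ is fixed and self-dual codes of length $n$ exist, then all but a proportion $O(1/\delta)$ of those of degree $\delta$ satisfy
\begin{equation}\label{e-Costello}
   \dfree>\frac{\delta-2\log_q\delta}{\log_q(\sqrt q+1)}.
\end{equation}
For $q=2$ the right hand side is asymptotic to $0.786\ldots\cdot\delta$. For shorter codes ($n\geq4$ under module duality) we prove linear growth with a smaller constant. The excluded cases cannot be repaired, because there the free distance never exceeds $n$.

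The constant in \eqref{e-Costello} is the one that Costello~\cite{Co74} obtained, in the binary case, for time-varying codes of rate $1/2$ without any duality constraint. Time-invariant codes were shown to reach his bound by Zigangirov~\cite{Zi86} for sufficiently long branches, and by Zigangirov and Chepyzhov~\cite{ZC91} for rate $2/n$ with $n\geq4$. The codes in \eqref{e-Costello} are time-invariant and self-dual. As for the counting problem, under module duality a self-dual code is a rational curve on an isotropic Grassmannian. Generating functions for such curves are Eisenstein series, and their asymptotics are known in that language~\cite{LY02}. Our derivation is elementary. It also covers sequence duality in characteristic two, which is the setting of the Type~II codes.

The paper proceeds as follows. Section~\ref{S-Prelim} collects facts on trellis sections and bilinear spaces, and Section~\ref{S-Form} introduces the form $P$. In Section~\ref{S-Mass} we obtain the mass formula by sieving the non-minimal sections out of all self-dual ones. The sieve is in the spirit of Hall module computations~\cite{Yo16}. In Section~\ref{S-Dist} we follow a path through a random self-dual section and classify it by the linear dependencies among its states. This is a linear version of the way Broder and Shamir~\cite{BS87} classify walks in a random graph by their coincidences. Section~\ref{S-TypeII} treats Type~II codes.

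We finish this section with the basic notions. Let $\F=\F_q$. An \emph{$(n,k,\delta)$ code} is a module $\cC=\im G=\{uG\mid u\in\F[z]^k\}$, where $G\in\F[z]^{k\times n}$ is \emph{basic}, that is, has a polynomial right inverse, and $\delta$ is the largest degree of a $k$-minor of $G$. The encoder $G$ is \emph{minimal} if its row degrees add up to $\delta$; they are then called the \emph{Forney indices}. The weight of $v=\sum_t v_tz^t$ is the sum of the Hamming weights of the $v_t\in\F^n$, and $\dfree$ is the least weight of a nonzero codeword. With $\beta(v,w)=vw^t$, the \emph{module dual} and the \emph{sequence dual} of $\cC$ are
\[
  \{w\in\F[z]^n\mid \beta(v(z),w(z))=0\ \ \forall v\in\cC\},\qquad
  \{w\in\F[z]^n\mid \beta(v(z),w(z^{-1}))=0\ \ \forall v\in\cC\}.
\]
The first is used in~\cite{GS08,HLR}, the second in~\cite{CFV99,JSW00}. If $\cC$ is self-dual in either sense, then $n=2k$ and $\cC(1):=\im G(1)\subseteq\F^n$ is a self-dual block code.

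\section{Preliminaries}\label{S-Prelim}

Throughout, $n=2k$. We describe a code by the edges of its state diagram.

\begin{definition}\label{D-section}
A \emph{section} of degree $\delta$ is a subspace $S\subseteq E:=\F^\delta\times\F^n\times\F^\delta$ of dimension $k+\delta$. An element $(X,v,Y)$ is an \emph{edge} with \emph{tail} $X$, \emph{output} $v$ and \emph{head} $Y$. A \emph{path} is a sequence $e_t=(X_t,v_t,X_{t+1})\in S$, $t\ge0$, with $X_0=0$ and $e_t=0$ for large $t$. The outputs $\sum_tv_tz^t$ of all paths form a module $\cC(S)$.

Let $\overline S$ be the span of $S$ over the algebraic closure $\Fb$. We call $S$ \emph{observable} if $\overline S$ contains no nonzero edge $(aX,0,bX)$ with $a,b\in\Fb$. We call $S$ \emph{controllable} if $(X,v,Y)\mapsto bX-aY$ maps $\overline S$ onto $\Fb^{\,\delta}$ for all $(a,b)\neq(0,0)$. A section with both properties is \emph{minimal}.
\end{definition}

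In polynomial terms a path is an element $(X(z),v(z),Y(z))\in S[z]$ with $X(z)=zY(z)$. The group $\GL_\delta=\GL_\delta(\F)$ acts on sections by acting on tails and heads simultaneously. We use the realization theorem for convolutional codes in the following form; see~\cite[Sec.~III]{RSY96}.

\begin{theorem}\label{T-real}
If $S$ is a minimal section of degree $\delta$, then $\cC(S)$ is an $(n,k,\delta)$ code. Every $(n,k,\delta)$ code arises in this way, and $\GL_\delta$ acts simply transitively on its minimal sections.
\end{theorem}

Concretely, the controller canonical form $(A,B,C,D)$ of a minimal encoder gives the minimal section $\{(X,\,XC+uD,\,XA+uB)\}$. For any minimal section of $\cC$ we have
\begin{equation}\label{e-fibre}
   \cC(1)=\{v\mid (X,v,X)\in S\text{ for some }X\}.
\end{equation}
Indeed, adding up the edges of a path gives ``$\subseteq$''. The left side has dimension $k$, and by controllability the right side has dimension at most $k$.

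Now consider a space of dimension $2h$ with a nondegenerate symmetric bilinear form $B$. A subspace $R$ is \emph{isotropic} if $R\subseteq R^\perp$ and \emph{self-dual} if $R=R^\perp$. If $q$ is even, there is a unique \emph{characteristic vector} $c$ with $B(e,e)=B(c,e)^2$ for all $e$. It lies in every self-dual subspace, and for isotropic $R$ the form on $R^\perp/R$ is alternating if and only if $c\in R$. Put
\[
  L_h:=\prod_{i=0}^{h-1}(q^i+1)\quad(q\text{ odd}),\qquad
  L_h:=\prod_{i=1}^{h-1}(q^i+1)\quad(q\text{ even}).
\]

\begin{remark}\label{R-block}
The classical mass formula~\cite{MST72,RS98}, applied to $R^\perp/R$, says the following. Suppose that $B$ is not alternating and that a self-dual subspace exists. Then an isotropic subspace $R$ of dimension $m$ lies in exactly $L_{h-m}$ self-dual subspaces, unless $q$ is even and $c\in R$. In that case the number is $L_{h-m+1}$.
\end{remark}

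The next count has the same value in every characteristic.

\begin{lemma}\label{L-lift}
Let $h=k+d$, let $\cD$ be an isotropic subspace of dimension $d$, and let $C_0$ be a self-dual subspace of $\cD^\perp/\cD$. If $q$ is even, assume that the form on $\cD^\perp/\cD$ is not alternating. Then there are exactly $q^{kd+\binom d2}$ self-dual subspaces $S$ such that $S\cap\cD=0$ and $S\cap\cD^\perp$ maps onto $C_0$.
\end{lemma}

\begin{proof}
The preimage $C_1\subseteq\cD^\perp$ of $C_0$ is self-dual. If $S$ is self-dual and $S\cap\cD=0$, then $S_0:=S\cap\cD^\perp$ has dimension $k$. So we have to choose a complement $S_0$ of $\cD$ in $C_1$, and then a self-dual complement $S/S_0$ of $C_1/S_0$ in the $2d$-dimensional space $S_0^\perp/S_0$.

For odd $q$ there are $q^{kd}$ choices of $S_0$, and the second choice is parametrized by the alternating $d\times d$ matrices. For even $q$ the second choice is possible if and only if $S_0^\perp/S_0$ is alternating, that is, $c\in S_0$. It is then parametrized by the symmetric $d\times d$ matrices. Since $c\in C_1\setminus\cD$, the total is $q^{(k-1)d}q^{\binom{d+1}2}$, which is the same number.
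\end{proof}

\section{The State Form of a Self-Dual Code}\label{S-Form}

\begin{ass}\label{A-data}
We fix one of the two dualities and a self-dual block code $C_0\subseteq\F^n$, where $n=2k\geq2$. Let $\varepsilon=1$ for sequence duality and $\varepsilon=-1$ for module duality. Put $\nu=1$ for module duality with odd $q$, put $\nu=0$ in all other cases, and let $\kappa=k-\nu$. By $M_\delta$ we denote the number of self-dual $(n,k,\delta)$ codes with $\cC(1)=C_0$.
\end{ass}

For $P\in\GL_\delta$ define a nondegenerate bilinear form on $E$ by
\begin{equation}\label{e-BP}
  B_P\big((X,v,Y),(X',v',Y')\big):=\beta(v,v')+
  \begin{cases} XPX'^t-YPY'^t,&\text{sequence duality},\\
                XPY'^t-YPX'^t,&\text{module duality}.\end{cases}
\end{equation}
Interchanging the two arguments turns $B_P$ into $B_{\varepsilon P^t}$. We call $P\in\GL_\delta$ \emph{admissible} if $P^t=\varepsilon P$; then $B_P$ is symmetric. Admissible matrices are symmetric if $\nu=0$ and alternating if $\nu=1$. By~\cite{MacW69} their number is
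\begin{equation}\label{e-s}
  s_\delta=q^{\binom{\delta+1}2-\nu\delta}\prod_{i\le\delta,\ i\text{ odd}}(1-q^{-i}),
\end{equation}
except that $s_\delta=0$ if $\nu=1$ and $\delta$ is odd. Let $\Omega_\delta$ be the set of pairs $(P,S)$ such that $P$ is admissible and $S\subseteq E$ is self-dual for $B_P$.

\begin{proposition}\label{P-form}
\begin{itemize}
\item[(a)] If $S$ is a minimal section of a self-dual code, then there is exactly one $P$ with $(P,S)\in\Omega_\delta$.
\item[(b)] If $(P,S)\in\Omega_\delta$ and $S$ is observable, then $S$ is minimal and $\cC(S)$ is self-dual.
\end{itemize}
\end{proposition}

\begin{proof}
For a section $S$ let $S^\vee:=\{e'\mid B_I(e,e')=0\text{ for all }e\in S\}$, which is again a section. The section $S$ fails to be controllable if and only if some nonzero functional $(X,v,Y)\mapsto(bX-aY)Z^t$ vanishes on $\overline S$. This functional is the pairing with $(bZ,0,aZ)$ under sequence duality and with $(aZ,0,bZ)$ under module duality. Hence $S$ is controllable if and only if $S^\vee$ is observable. The same holds with $S$ and $S^\vee$ interchanged.

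Let $(zY,v,Y)$ and $(zY',w,Y')$ be paths in $S$ and $S^\vee$. Insert them into $B_I$, replacing $z$ by $z^{-1}$ in the second path in the case of sequence duality. The state terms cancel, so $w$ lies in the dual of $\cC(S)$. If $S$ is minimal, then $\cC(S^\vee)$ is a direct summand of rank $k$ by Theorem~\ref{T-real}. It therefore equals the dual of $\cC(S)$.

Now $B_P$ vanishes on $S\times S$ if and only if $P^t$ carries $S$ to $S^\vee$. This gives (b). In the situation of (a), Theorem~\ref{T-real} provides exactly one such $P\in\GL_\delta$. Since $B_{\varepsilon P^t}$ vanishes on $S\times S$ as well, $P$ is admissible.
\end{proof}

\begin{remark}
The duality between $S$ and $S^\vee$ is the known mechanism behind the MacWilliams Identity~\cite{GS09,Fo11}, and $P$ is the matrix that appears in this identity. Let $\Lambda_{X,Y}$ be the weight enumerator of $\{v\mid(X,v,Y)\in S\}$. Under module duality, Poisson summation over the self-dual space $S$ gives
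\[
  \Lambda_{X,Y}=q^{-k}\,\mathbf H\big((\cH\Lambda^t\cH^{-1})_{XP,YP}\big),
\]
where $\mathbf H$ is the MacWilliams transform and $\cH$ the MacWilliams matrix of~\cite{GS08}.
\end{remark}

\begin{exa}\label{E-run}
The binary $(4,2,2)$ code with minimal encoder
\[
  G=\begin{pmatrix}1+z+z^2&1+z^2&z&0\\1&1&1&1\end{pmatrix}
\]
is self-dual under sequence duality. Its controller canonical form gives the section spanned by
\[
  (00,1100,10),\quad(10,1010,01),\quad(01,1100,00),\quad(00,1111,00).
\]
This space is self-dual for $B_P$ with $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
\end{exa}

Put $\cD:=\{(X,0,X)\mid X\in\F^\delta\}$. For both dualities and every admissible $P$ we have $\cD^\perp=\{(X,v,X)\}$. Thus $\cD$ is isotropic and $\cD^\perp/\cD=(\F^n,\beta)$. Let $\Omega_\delta(C_0)$ consist of the pairs $(P,S)\in\Omega_\delta$ for which $S\cap\cD=0$ and $S\cap\cD^\perp$ maps onto $C_0$. An observable section satisfies $S\cap\cD=0$. So Theorem~\ref{T-real}, Equation~\eqref{e-fibre} and Proposition~\ref{P-form} give the following.

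\begin{corollary}\label{C-pairs}
The map $(P,S)\mapsto\cC(S)$ sends the pairs in $\Omega_\delta(C_0)$ with observable $S$ onto the self-dual $(n,k,\delta)$ codes with $\cC(1)=C_0$. Every fibre has $|\GL_\delta|$ elements.
\end{corollary}

\section{A Mass Formula for Convolutional Codes}\label{S-Mass}

Counting all of $\Omega_\delta(C_0)$ is easy. By Lemma~\ref{L-lift} and \eqref{e-s},
\begin{equation}\label{e-a}
  a_\delta:=\frac{|\Omega_\delta(C_0)|}{|\GL_\delta|}
  =\frac{s_\delta\,q^{k\delta+\binom\delta2}}{|\GL_\delta|}
  =q^{\kappa\delta}\prod_{i=1}^{\lfloor\delta/2\rfloor}\frac1{1-q^{-2i}},
\end{equation}
except that $a_\delta=0$ if $\nu=1$ and $\delta$ is odd. Euler's identity
\begin{equation}\label{e-Euler}
  \sum_{j\ge0}\frac{T^j}{(1-p)\cdots(1-p^j)}=\prod_{i\ge0}\frac1{1-p^iT}\qquad(0<p<1)
\end{equation}
therefore yields
\begin{equation}\label{e-A}
  \sum_{\delta\geq0}a_\delta T^\delta=(1+q^kT)^{1-\nu}\prod_{i=-\infty}^{\kappa}\frac1{1-q^{2i}T^2}.
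\end{equation}
All series are formal power series with real coefficients, and infinite products converge coefficientwise. It remains to remove the sections that are not observable.

\begin{definition}
For a subspace $U\subseteq\F^\delta$ and an endomorphism $A$ of $U$ put
\[
  R(U,A):=\{(XA,\,0,\,XA+X)\mid X\in U\}.
\]
Given $(P,S)\in\Omega_\delta(C_0)$, we call $U$ \emph{silent} if $R(U,A)\subseteq S$ for some $A$. Orthogonality in $\F^\delta$ always refers to the form $XPX'^t$.
\end{definition}

\begin{lemma}\label{L-silent}
Let $(P,S)\in\Omega_\delta(C_0)$.
\begin{itemize}
\item[(a)] A silent subspace determines its endomorphism. There is a largest silent subspace $N$, and the silent subspaces are the subspaces of $N$ invariant under its endomorphism $A$.
\item[(b)] $S$ is observable if and only if $N=0$.
\item[(c)] $N\cap N^\perp$ is silent.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $S\cap\cD=0$, an edge of $S$ with output zero is determined by the difference of its head and tail. A subspace $U$ is silent if and only if each of its elements is the difference of such an edge with both ends in $U$. This property passes to sums, and (a) follows.

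(b) If $N\ne0$, an eigenvector of $A$ over $\Fb$ gives an edge $(aX,0,(a+1)X)\in\overline S$. Conversely, a nonzero edge $(aX,0,bX)\in\overline S$ has $a\neq b$, because $S\cap\cD=0$. Then $X$ spans a silent subspace for $\overline S$. The largest silent subspace for $\overline S$ is Galois invariant and hence defined over $\F$. Thus $N\neq0$.

(c) The isotropy of $R(N,A)$ says that for $X,X'\in N$ the value $(XA)PX'^t$ equals $-XP(X'A+X')^t$ under sequence duality and $XP(X'A)^t$ under module duality. Both vanish for $X\in N^\perp$. So $N\cap N^\perp$ is invariant under $A$.
\end{proof}

Let $\mu(U,A)$ be the value $\mu(0,U)$ of the M\"obius function of the lattice of $A$-invariant subspaces of $U$. We attach to each pair the weight
\[
  \sigma(P,S):=\sum_{U\text{ silent and isotropic}}\mu(U,A),\qquad\text{and put}\qquad
  \Sigma(T):=\sum_{\delta\ge0}\frac{T^\delta}{|\GL_\delta|}\sum_{(P,S)\in\Omega_\delta(C_0)}\sigma(P,S).
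\]
The next two propositions evaluate $\Sigma(T)$ in two ways.

\begin{proposition}\label{P-first}
$\Sigma(T)=K(T)\sum_\delta M_\delta T^\delta$, where $K(T)$ has constant term $1$ and depends only on $q$ and on the duality.
\end{proposition}

\begin{proof}
Suppose first that $Z:=N\cap N^\perp\neq0$. A silent subspace $U$ is isotropic if and only if $U+Z$ is. Group the terms of $\sigma(P,S)$ according to $U'=U+Z$. Weisner's theorem~\cite[Sec.~3.9]{St12} gives $\sum_{U:\,U+Z=U'}\mu(0,U)=0$ for each $U'$. Hence $\sigma(P,S)=0$.

Suppose now that $Z=0$, so that $\F^\delta=N\oplus N^\perp$. Then $E$ is the orthogonal sum of $N\times0\times N$ and $E':=N^\perp\times\F^n\times N^\perp$, and $R(N,A)$ is self-dual in the first summand. From $R(N,A)\subseteq S\subseteq R(N,A)^\perp$ we get
\[
   S=R(N,A)\oplus S',\qquad S':=S\cap E'.
\]
The section $S'$ is self-dual, meets $\cD$ trivially, yields the same block code $C_0$, and has no nonzero silent subspace. So it is observable.

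Conversely, choose a decomposition $\F^\delta=N\oplus N'$, an admissible form on $N$ together with an $A$ making $R(N,A)$ isotropic, and an observable pair over $C_0$ with state space $N'$. The orthogonal sum belongs to $\Omega_\delta(C_0)$. Its largest silent subspace is $N$, since a silent subspace projects to a silent subspace of $N'$. Its weight $\sigma$ depends only on the data on $N$.

Let $K_u$ be the sum of these weights over all such data on $\F^u$, divided by $|\GL_u|$. There are $|\GL_\delta|/(|\GL_u||\GL_{\delta-u}|)$ decompositions with $\dim N=u$. By Corollary~\ref{C-pairs}, the coefficient of $T^\delta$ in $\Sigma(T)$ is $\sum_uK_uM_{\delta-u}$.
\end{proof}

\begin{proposition}\label{P-second}
With $\displaystyle\phi_i:=\frac{1-q^iT^2}{1-q^{2i}T^2}$ we have $\displaystyle\Sigma(T)=(1+q^kT)^{1-\nu}\prod_{i=-\infty}^{\kappa}\phi_i$.
\end{proposition}

\begin{proof}
We fix $(U,A)$ with $\dim U=u$ and count the pairs $(P,S)$ for which $U$ is isotropic and $R:=R(U,A)\subseteq S$. Put $\delta'=\delta-2u$, which must be nonnegative.

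1) In a basis extending one of $U$, the matrix $P$ has the shape $\left(\begin{smallmatrix}0&H\\ \varepsilon H^t&P'\end{smallmatrix}\right)$. It is nonsingular if and only if $H$ has rank $u$ and $P'$ is nondegenerate on the $\delta'$-dimensional space $\{X\mid XH^t=0\}$. The number of choices of $P$ is thus
\[
  \frac{|\GL_{\delta-u}|}{|\GL_{\delta'}|\,q^{u\delta'}}\cdot s_{\delta'}\,q^{u\delta'+\binom{u+1}2-\nu u}.
\]

2) For such a $P$ the space $R$ is isotropic, and $R\cap\cD^\perp=0$. The space $\cD':=\cD\cap R^\perp$ has dimension $\delta-u$ and embeds in $R^\perp/R$. Its orthogonal space there is the image of $\cD^\perp\cap R^\perp$, and $(\cD^\perp\cap R^\perp)/\cD'\to\cD^\perp/\cD$ is an isometry. A self-dual $S\supseteq R$ lies in $R^\perp$. So the conditions defining $\Omega_\delta(C_0)$ become the conditions of Lemma~\ref{L-lift} for $S/R$ and $\cD'$. There are $q^{k(\delta-u)+\binom{\delta-u}2}$ choices of $S$.

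3) There are $|\GL_\delta|/(|\GL_u||\GL_{\delta-u}|q^{u(\delta-u)})$ subspaces $U$. Multiplying the three numbers and using $\delta-u=\delta'+u$ and \eqref{e-a}, we find that the coefficient of $T^\delta$ in $\Sigma(T)$ is
\[
   \sum_u m_u\,q^{\kappa u}\,a_{\delta-2u},\qquad\text{where }
   m_u:=\frac1{|\GL_u|}\sum_{A\in\F^{u\times u}}\mu(\F^u,A).
\]

4) For an endomorphism of $\F^d$ with $d>0$, the sum of $\mu$ over all invariant subspaces is zero. Add these relations over all endomorphisms. A pair $(U,A)$ has $q^{(d-u)d}$ extensions to $\F^d$, so division by $|\GL_d|$ gives
\[
   \sum_{u=0}^d m_u\,\frac{q^{(d-u)^2}}{|\GL_{d-u}|}=0 .
\]
By \eqref{e-Euler} with $p=1/q$ this means $\sum_um_uT^u=\prod_{i\ge0}(1-q^{-i}T)$. Substituting $q^\kappa T^2$ for $T$ and multiplying by \eqref{e-A} completes the proof.
\end{proof}

We can now state the first main result.

\begin{theorem}[Mass formula]\label{T-mass}
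Let $n=2k\geq2$ and let $C_0\subseteq\F_q^n$ be a self-dual block code. The number $M_\delta$ of self-dual $(n,k,\delta)$ codes with $\cC(1)=C_0$ does not depend on $C_0$, and
\[
 \sum_{\delta\ge0}M_\delta T^\delta=
 \begin{cases}
  (1+q^kT)\,\phi_1\cdots\phi_k,&\text{sequence duality, $q$ even},\\[1ex]
  \dfrac{1+q^kT}{1+T}\;\phi_1\cdots\phi_k,&\text{sequence duality, $q$ odd},\\[2ex]
  \dfrac{1+q^kT}{1+qT}\;\phi_2\cdots\phi_k,&\text{module duality, $q$ even},\\[2ex]
  \phi_1\cdots\phi_{k-1},&\text{module duality, $q$ odd},
 \end{cases}
\]
where $\phi_i=(1-q^iT^2)/(1-q^{2i}T^2)$. The total number of self-dual $(n,k,\delta)$ codes is $L_kM_\delta$. If $\F_q^n$ contains no self-dual block code, there are no self-dual convolutional codes of length $n$.
\end{theorem}

\begin{proof}
By Propositions~\ref{P-first} and~\ref{P-second} it suffices to determine $K(T)$, and for this a single value of $k$ is enough.

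Let $q$ be odd. Then Lemma~\ref{L-lift} and both propositions remain valid for $k=0$. In that case the whole state space is silent for every pair, so $\Sigma(T)=K(T)$. Hence $K(T)=(1+T)^{1-\nu}\prod_{i\le-\nu}\phi_i$. As $\phi_0=1$, the two formulas for odd $q$ follow.

Let $q$ be even. The two stated series depend on $k$ in the same way as $\Sigma(T)$, so we only have to verify them for $k=1$. Under module duality $g_1^2+g_2^2=0$ forces $\cC=\im(1,1)$, and the series is $1$, as claimed.

Under sequence duality the self-dual codes $\im(g_1,g_2)$ of degree $\delta$ correspond to the rational functions $r=g_1/g_2$ of degree $\delta$ with $r(z)r(z^{-1})=1$. Let $D$ be the divisor of zeros of $r$ on the projective line, and $D^*$ its image under $z\mapsto z^{-1}$. Then $D^*$ is the divisor of poles, so $D$ and $D^*$ are disjoint. Conversely, let $D$ be effective and disjoint from $D^*$. A function with divisor $D-D^*$ has constant $r(z)r(z^{-1})$, and since squaring is bijective on $\F$, exactly one of its scalar multiples has constant $1$.

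Every effective divisor is uniquely the sum of such a $D$ and an invariant effective divisor. Effective divisors are binary forms up to scalars, with generating function $1/((1-T)(1-qT))$. The invariant ones are the palindromic forms up to scalars, with generating function $(1+T)/((1-T^2)(1-qT^2))$. The quotient is $(1-qT^2)/(1-qT)=(1+qT)\phi_1$, as claimed.

The last two assertions hold because $\cC(1)$ is always a self-dual block code.
\end{proof}

\begin{exa}
For sequence duality with $q=2$ and $n=4$ we have $L_2=3$, and the series is $(1-2T^2)/(1-4T)=1+4T+14T^2+\cdots$. So there are $42$ self-dual $(4,2,2)$ codes. This can be checked by hand.

Twelve codes contain a constant word of weight two; on the other two coordinates they are generated by $(1,z^2)$ or $(z^2,1)$. Six codes contain $1111$. Their second generator is $a\cdot1100+b\cdot1010$, where $a/b$ is a function of degree one in $z+z^{-1}$. Example~\ref{E-run} is one of them. The remaining codes have an encoder $G_0+G_1z$ with Forney indices $(1,1)$. Self-duality says that $uG_0\mapsto uG_1$ is an isometry of the plane $\im G_0$ onto its orthogonal space, and the encoder is basic exactly if this plane is nondegenerate. There are $12$ suitable planes with $2$ isometries each, and $12+6+24=42$.
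\end{exa}

\section{The Free Distance of Self-Dual Codes}\label{S-Dist}

Under module duality two cases contain no good codes. If $q$ is even, then $\beta(v,v)$ is the square of the sum of the entries of $v$. So every self-dual code contains $(1,\ldots,1)$, and $\dfree\le n$. If $n=2$, Theorem~\ref{T-mass} shows that all self-dual codes have degree zero. We exclude these cases.

\begin{ass}\label{A-dist}
In addition to General Assumption~\ref{A-data}, in the case of module duality let $q$ be odd, $k\geq2$ and $\delta$ even. Thus $\kappa\geq1$. Constants implied by $O(\cdot)$ depend only on $q$ and $n$.
\end{ass}

Choose $(P,S)$ uniformly at random from $\Omega_\delta$. By Remark~\ref{R-block} each admissible $P$ has $L_{k+\delta}=O(q^{k\delta+\binom\delta2})$ self-dual sections, so $P$ is uniformly distributed.

\begin{lemma}\label{L-positive}
For large $\delta$, the probability that $(P,S)\in\Omega_\delta(C_0)$ and $S$ is observable is bounded below by a positive constant. Conditioned on this event, $\cC(S)$ is uniformly distributed over the self-dual $(n,k,\delta)$ codes with $\cC(1)=C_0$.
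\end{lemma}

\begin{proof}
By Corollary~\ref{C-pairs} the conditional distribution is uniform, and the probability is $|\GL_\delta|M_\delta/(s_\delta L_{k+\delta})$. This is at least a constant times $M_\delta/a_\delta$, and $a_\delta=O(q^{\kappa\delta})$. The series in Theorem~\ref{T-mass} has a unique pole of least modulus, and this pole is simple. It is $T=q^{-\kappa}$ under sequence duality, and $T^2=q^{-2\kappa}$ in the variable $T^2$ under module duality. Hence $M_\delta q^{-\kappa\delta}$ tends to a positive limit.
\end{proof}

So it suffices to bound the probability that a random $S$ is observable and has a path of low weight. We record only the linear structure of such a path.

\begin{definition}
A \emph{diagram} is a pair $(U,R)$ of the following kind. The vector space $U$ is spanned by vectors $X_0=0,X_1,\ldots,X_b$, the subspace $R\subseteq U\times\F^n\times U$ is spanned by edges $(X_i,v_i,X_{i+1})$ with $0\le i<b$, and $R$ contains no nonzero edge $(X,0,X)$. Its \emph{size} is $m=\dim R$ and its \emph{excess} is $j=\dim R-\dim U\ge0$. The diagram \emph{occurs} in $S$ if some injective linear map $U\to\F^\delta$ carries $R$ into $S$. Diagrams that differ by an isomorphism of $U$ are identified.
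\end{definition}

\begin{lemma}\label{L-occur}
A diagram of size $m$ and excess $j$ occurs in $S$ with probability $O(q^{-j\delta-(\kappa-j)m})$.
\end{lemma}

\begin{proof}
Let $u=m-j$, and fix one of the at most $q^{u\delta}$ embeddings of $U$. We first show that isotropy of $R$ determines the restriction of $P$ to $U$. Put $\gamma_{i,l}=X_iPX_l^t$. Under sequence duality isotropy means $\gamma_{i+1,l+1}=\gamma_{i,l}+\beta(v_i,v_l)$ for $i,l<b$, and this determines all $\gamma_{i,l}$ because $X_0=0$. Under module duality it means $\gamma_{i+1,l}=\gamma_{i,l+1}+\beta(v_i,v_l)$. This determines each antidiagonal up to an additive constant, which is fixed by $\gamma_{i,l}=-\gamma_{l,i}$ since $q$ is odd.

By \eqref{e-s}, the admissible matrices form a proportion bounded away from zero of all matrices with $P^t=\varepsilon P$. So $R$ is isotropic with probability $O(q^{-\binom{u+1}2+\nu u})$. Given such a $P$, and assuming $c\notin R$ if $q$ is even, Remark~\ref{R-block} shows that $R\subseteq S$ with probability
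\[
  \frac{L_{k+\delta-m}}{L_{k+\delta}}\le\prod_{i=1}^mq^{-(k+\delta-i)}=q^{-m(k+\delta)+\binom{m+1}2}.
\]

If $q$ is even and $c\in R$, this bound must be multiplied by $q^{k+\delta-m}$. Here we are in the case of sequence duality, and $c=(Z,1\ldots1,Z)$, where $XPX^t=(XPZ^t)^2$ for all $X$. The space $R$ contains at most one edge of this shape, so $Z\in U$ is prescribed by the diagram. In a basis extending one of $U$, the last $\delta-u$ diagonal entries of $P$ are then determined by its off-diagonal entries. This gains a factor $q^{-(\delta-u)}$, and $q^{k+\delta-m}q^{-(\delta-u)}\le q^k$.

In all cases the probability of occurrence is therefore $O(q^e)$ with
\[
  e=u\delta-\tbinom{u+1}2+\nu u-m(k+\delta)+\tbinom{m+1}2\le-j\delta-km+\nu m+jm.\qedhere
\]
\end{proof}

Each unit of excess thus costs a factor $q^{-\delta}$. Next we describe the diagrams produced by a codeword. Let $S$ be observable, and let $e_i=(X_i,v_i,X_{i+1})$ be a path with output $v$, where $v_0\neq0$. Let $t\leq\delta+1$ be least such that $X_1,\ldots,X_t$ are linearly dependent, and put
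\begin{equation}\label{e-first}
   U_1:=\spann{X_1,\ldots,X_{t-1}},\qquad R_1:=\spann{e_0,\ldots,e_{t-1}}.
\end{equation}
The tails of $e_1,\ldots,e_{t-1}$ are independent, and $e_0\ne0$ has tail zero. So $(U_1,R_1)$ is a diagram of size $t$ and excess $1$. It is determined by $v_0,\ldots,v_{t-1}$ and the $t-1$ coordinates of $X_t$.

\begin{lemma}\label{L-paths}
In this situation one of the following holds.
\begin{itemize}
\item[(a)] A diagram of excess $2$ and size $m$, with $t<m\le\delta+2$, occurs in $S$. It is determined by $t$, a word in $\F^{nm}$ of weight at most $\wt(v)$, and at most $3m$ field elements.
\item[(b)] We have $v=fg$ with $f\in\F[z]$, $f(0)=1$, $g\in\cC(S)$ and $\deg g<t$. The diagram $(U_1,R_1)$ is determined by $t$ and $g$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that some edge of the path is not in $R_1$, and let $e_a$ be the first one. Then $a\geq t$ and $X_a\in U_1$. Let $b>a$ be least such that $X_{a+1},\ldots,X_b$ are dependent modulo $U_1$. The edges $e_a,\ldots,e_{b-1}$ are independent modulo $R_1$, because the tails of all but the first are independent modulo $U_1$ and $e_a\notin R_1$. Hence $e_0,\ldots,e_{b-1}$ span a space of dimension $m=t+b-a$. Their states span a space with the basis $X_1,\ldots,X_{t-1},X_{a+1},\ldots,X_{b-1}$, of dimension $m-2$. The resulting diagram is determined by $t$, the outputs $v_0,\ldots,v_{t-1},v_a,\ldots,v_{b-1}$, and the coordinates of $X_t$, $X_a$ and $X_b$. This is (a).

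Otherwise $e(z)=\sum_ie_iz^i$ lies in $R_1[z]$. The paths in $R_1[z]$ form the kernel of the map $(X,v,Y)\mapsto X-zY$ to $U_1[z]$. This map is given by a $t\times(t-1)$ matrix of degree at most one, whose constant term has rank $t-1$. Its kernel has rank one and, by Cramer's rule, a generator $e'(z)$ of degree less than $t$. Write $e=fe'$. Since $e_0\neq0$ we may assume $f(0)=1$.

The coefficients of $e$ span $R_1$, so $e'_0,\ldots,e'_{t-1}$ form a basis of $R_1$. The states $X'_1,\ldots,X'_{t-1}$ of $e'$ then form a basis of $U_1$, and $X'_0=X'_t=0$. Thus the output $g$ of $e'$ determines the diagram, and (b) holds.
\end{proof}

Case (b) is the main contribution, and there we must use that $g$ is orthogonal to itself. Put
\[
   x:=\frac1{\sqrt q+1},\qquad\theta:=2x,\qquad\eta:=1-x.
\]
The number $x$ is the positive fixed point of the MacWilliams substitution $W\mapsto\frac{1-W}{1+(q-1)W}$. We have
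\begin{equation}\label{e-x}
  1+(q-1)x=\sqrt q,\qquad 1+(q-1)x^2=\theta\sqrt q,\qquad\theta\le q^{-1/4}.
\end{equation}
Let $\chi$ be a nontrivial additive character of $\F$.

\begin{lemma}\label{L-Gauss}
Let $Q$ be a polynomial of degree at most two on $\F^N$, and let $r$ be the rank of the symmetric bilinear form $Q(b+b')-Q(b)-Q(b')+Q(0)$. Then
\[
   \Big|\sum_{b\in\F^N}x^{\wt(b)}\chi(Q(b))\Big|\le q^{N/2}\,\theta^{r/2}.
\]
\end{lemma}

\begin{proof}
The probability distribution $q^{-N/2}x^{\wt(b)}$ can be sampled as follows. Put each index into a set $I$ independently with probability $\eta$, and choose $b$ uniformly among the vectors supported in $I$. Let $J$ be the matrix of the bilinear form and $J_I$ its principal submatrix on $I$. For fixed $I$, the usual squaring of a Gauss sum bounds the mean of $\chi(Q(b))$ in modulus by $q^{-\rank(J_I)/2}$. So it suffices to prove
\[
   F(J):=\mathbb E\,q^{-\rank(J_I)/2}\le\theta^{r/2}
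\]
for every symmetric matrix $J$ of rank $r$. We use induction on the size of $J$. The case $J=0$ is trivial. Note that deleting an index lowers the rank by at most two.

Suppose that $J_{ii}\neq0$. If $i\in I$, pass to the Schur complement of $J_{ii}$, which has rank $r-1$. Otherwise delete $i$. Since $\eta q^{-1/2}=1-\eta=x$, we get
\[
  F(J)\le\eta q^{-1/2}\theta^{(r-1)/2}+(1-\eta)\theta^{(r-2)/2}\le2x\,\theta^{r/2-1}=\theta^{r/2}.
\]

Suppose that the diagonal vanishes and $J_{il}\neq0$. If $i,l\in I$, pass to the Schur complement of this $2\times2$ block, which has rank $r-2$. If $i\notin I$, delete $i$. If $i\in I$ and $l\notin I$, delete $l$; conditioning on $i\in I$ can only decrease the expectation, because adding an index never lowers the rank. Hence
\[
  F(J)\le(\eta^2q^{-1}+1-\eta^2)\,\theta^{r/2-1}=(x^2+1-(1-x)^2)\,\theta^{r/2-1}=\theta^{r/2}.\qedhere
\]
\end{proof}

Call $g\in\F[z]^n$ \emph{self-orthogonal} if $\beta(g(z),g(z^{-\varepsilon}))=0$. All words of a self-dual code have this property.

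\begin{proposition}\label{P-count}
Let $n\ge56$. The number of self-orthogonal $g\in\F[z]^n$ of degree less than $t$ such that $\wt(fg)\le d$ for some $f\in\F[z]$ with $f(0)=1$ is $O(x^{-d}q^{(\kappa-1)t})$.
\end{proposition}

\begin{proof}
Let $\ell=\deg f$. For $a\in\F[z]$ of degree less than $t$, regard $fa$ as a word of length $t+\ell$. Its first $t$ coefficients depend bijectively on $a$, and so do its last $t$ coefficients.

1) Let $\ell\ge t$. The two blocks of coefficients are then disjoint. They depend on $f$ only through its first $t$ and last $t$ coefficients, for which there are at most $q^{2t}$ possibilities, for all $\ell$ together. Fix one of them. By the Cauchy--Schwarz inequality and \eqref{e-x}, the sum over $a$ of $x$ raised to the total weight of the two blocks is at most $(1+(q-1)x^2)^t\le q^{t/4}$. So this case contributes at most $x^{-d}q^{2t+nt/4}\le x^{-d}q^{(k-2)t}$ vectors $g$, and $k-2\le\kappa-1$.

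2) Let $\ell<t$. The vector $w=fg$ is self-orthogonal of degree less than $t+\ell$. This amounts to $h$ equations, where $h=t+\ell$ under sequence duality and $h=2(t+\ell)-1$ under module duality. In both cases $h\ge(1+\nu)t-1$. For $\lambda\in\F^h$ and a polynomial $b$ of degree less than $t+\ell$ put
\[
   Q_\lambda(b):=\sum_{i=0}^{h-1}\lambda_i\,[z^i]\,b(z)b(z^{-\varepsilon}),\qquad
   Z(f,\lambda):=\sum_{b:\ f\mid b}x^{\wt(b)}\chi(Q_\lambda(b)).
\]
Orthogonality of characters gives
\begin{equation}\label{e-circle}
   \sum_{g\text{ self-orthogonal}}x^{\wt(fg)}=q^{-h}\sum_{\lambda\in\F^h}Z(f,\lambda)^n.
\end{equation}
The bilinear form of $Q_\lambda$ has a Toeplitz matrix under sequence duality and a Hankel matrix under module duality. This matrix determines $\lambda$, except for $\lambda_0$ when $q$ is even. There are at most $q^{2r}$ square Hankel matrices of a given size and of rank at most $r$, see~\cite{Da60,El02}. Reversing the rows gives the same bound for Toeplitz matrices. So at most $q^{2r+1}$ vectors $\lambda$ have rank $r$.

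We bound $Z(f,\lambda)$ in two ways. Let $w_1,w_2,w_3$ be the weights of the first $\ell$, the middle $t-\ell$ and the last $\ell$ coefficients of $fa$. Then
\[
  |Z(f,\lambda)|\le\Big(\sum_ax^{2w_1+w_2}\Big)^{1/2}\Big(\sum_ax^{w_2+2w_3}\Big)^{1/2}
  =q^{t/2}\theta^{\ell}\le q^{t/2-\ell/4}.
\]
On the other hand, the indicator function of the subspace $\{b: f\mid b\}$ is an average of functions $\chi(\text{linear form})$. So for $\lambda$ of rank $r$, Lemma~\ref{L-Gauss} gives
\[
  |Z(f,\lambda)|\le q^{t/2+\ell/2-r/8}.
\]
Use the second bound for $17$ of the $n$ factors and the first for the other $n-17\ge39$. This yields
\[
   |Z(f,\lambda)|^n\le q^{kt-5\ell/4-17r/8}.
\]
There are at most $q^\ell$ polynomials $f$ of degree $\ell$. By \eqref{e-circle}, the number of vectors $g$ in this case is at most
\[
   x^{-d}\,q^{1-(1+\nu)t}\,q^{kt}\sum_{\ell\ge0}q^{-\ell/4}\sum_{r\ge0}q^{1-r/8}=O(x^{-d}q^{(\kappa-1)t}).\qedhere
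\]
\end{proof}

We are ready for the second main result.

\begin{theorem}\label{T-dist}
Fix a self-dual block code $C_0\subseteq\F_q^n$. Consider either sequence duality, or module duality with $q$ odd, $n\geq4$ and $\delta$ even. Let $\pi_\delta(d)$ be the proportion of codes with $\dfree\le d$ among the self-dual $(n,n/2,\delta)$ codes with $\cC(1)=C_0$. Then the following holds as $\delta\to\infty$.
\begin{itemize}
\item[(a)] There is a constant $\alpha=\alpha(q,n)>0$ such that $\pi_\delta(\alpha\delta)$ tends to zero exponentially.
\item[(b)] If $n\geq56$, then uniformly in $d\geq0$
\[
   \pi_\delta(d)=O\big(\delta\,(\sqrt q+1)^d\,q^{-\delta}\big).
\]
In particular, all but a proportion $O(1/\delta)$ of these codes satisfy \eqref{e-Costello}.
\end{itemize}
The same statements hold for the set of all self-dual $(n,n/2,\delta)$ codes.
\end{theorem}

\begin{proof}
A code is a direct summand of $\F[z]^n$, so a nonzero codeword can be divided by a power of $z$ to achieve $v_0\neq0$. By Lemma~\ref{L-positive} it suffices to bound the probability that $S$ is observable and $\cC(S)$ contains such a word of weight at most $d$. Let $V(N,d)$ be the number of words of weight at most $d$ in $\F^N$. For $0<y\le1$ we have
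\begin{equation}\label{e-ball}
    V(N,d)\le y^{-d}(1+(q-1)y)^N.
\end{equation}

(a) Let $m=\lfloor\delta/2\rfloor$ and let $t$ be as in \eqref{e-first}. If $t\le m$, then $(U_1,R_1)$ is one of at most $mq^mV(nm,d)$ diagrams. By Lemma~\ref{L-occur} each of them occurs with probability $O(q^{-\delta})$. If $t>m$, the first $m$ edges span a diagram of size $m$ and excess $0$, which is determined by $v_0,\ldots,v_{m-1}$. It occurs with probability $O(q^{-m})$. Altogether $\pi_\delta(d)=O(\delta q^{-\delta/2}V(nm,d))$. For small enough $\alpha$ we have $V(nm,\alpha\delta)\le q^{\delta/4}$ by \eqref{e-ball}.

(b) Put $\Theta=\delta x^{-d}q^{-\delta}$ and apply Lemma~\ref{L-paths}. By \eqref{e-ball} with $y=x^2$ and by \eqref{e-x}, the number of diagrams of size $m$ in its first case is at most
\[
    m\,q^{3m}\,V(nm,d)\le m\,x^{-2d}q^{(3+k/2)m}.
\]
Each occurs with probability $O(q^{-2\delta-(k-3)m})$. Since $k\geq12$ and $m\le\delta+2$, this case has probability $O(\Theta^2)$.

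In the second case $g$ is self-orthogonal by Proposition~\ref{P-form}(b). For each $t\le\delta+1$, Proposition~\ref{P-count} leaves $O(x^{-d}q^{(\kappa-1)t})$ diagrams, and each occurs with probability $O(q^{-\delta-(\kappa-1)t})$. This case has probability $O(\Theta)$.

As the assertion is trivial for $\Theta\geq1$, we obtain $\pi_\delta(d)=O(\Theta)$. If $d$ is the right hand side of \eqref{e-Costello}, then $\Theta=1/\delta$. The last statement follows by averaging over $C_0$.
\end{proof}

\begin{remark}\label{R-explicit}
For $\kappa\ge3$ the constant in (a) can be made explicit. Define $y$ by $1+(q-1)y=q^{(\kappa-2)/n}$. There are at most $q^tV(nt,d)\le y^{-d}q^{(\kappa-1)t}$ diagrams \eqref{e-first} of size $t$, so Lemma~\ref{L-occur} gives $\pi_\delta(d)=O(\delta y^{-d}q^{-\delta})$. Thus any $\alpha<1/\log_q(1/y)$ will do. This is Costello's constant for the rate $\frac12+\frac{2+\nu}n$.
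\end{remark}

\section{Type II Codes}\label{S-TypeII}

In this section $q=2$ and we use sequence duality. A self-dual code is of \emph{Type~II} if the weights of all its words are divisible by four. Block codes of Type~II exist exactly for $8\mid n$, and their number is $\prod_{i=0}^{k-2}(2^i+1)$, see~\cite{MST72}. The convolutional case reduces to them.

\begin{lemma}
A self-dual code $\cC$ is of Type~II if and only if $\cC(1)$ is.
\end{lemma}

\begin{proof}
For any $v=\sum_tv_tz^t\in\F_2[z]^n$ we have
\[
   \wt(v(1))\equiv\wt(v)+2\sum_{s<t}\beta(v_s,v_t)\pmod4.
\]
The last sum is the sum of the coefficients of the positive powers of $z$ in $\beta(v(z),v(z^{-1}))$. It vanishes for $v\in\cC$.
\end{proof}

Theorems~\ref{T-mass} and~\ref{T-dist} were proved for each $C_0$ separately, so they apply at once.

\begin{corollary}
Type~II convolutional codes of length $n=2k$ exist if and only if $8\mid n$. In that case the number of those of degree $\delta$ is the coefficient of $T^\delta$ in
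\[
  \prod_{i=0}^{k-2}(2^i+1)\cdot(1+2^kT)\prod_{i=1}^{k}\frac{1-2^iT^2}{1-4^iT^2}.
\]
For each such $n$, almost all of them have free distance at least a positive constant times $\delta$. If $n\ge56$, all but a proportion $O(1/\delta)$ satisfy $\dfree>(\delta-2\log_2\delta)/\log_2(\sqrt2+1)$.
\end{corollary}

\begin{exa}
Let $n=8$, the length of the Golay convolutional code of~\cite{CFV99} when it is regarded as a time-invariant code. The series is
\[
  \frac{30\,(1-2T^2)(1-8T^2)}{(1-16T)(1-64T^2)}=30+480\,T+9300\,T^2+148800\,T^3+\cdots.
\]
The constant term counts the extended Hamming codes. Delaying one coordinate of such a code, or all coordinates but one, gives $30\cdot16$ different codes of degree one, and the formula shows that there are no others. By Remark~\ref{R-explicit}, almost all Type~II codes of length $8$ and large degree have $\dfree>0.41\,\delta$.
\end{exa}

\section*{Conclusion}
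For a self-dual convolutional code, the state space automorphism in the MacWilliams Identity is a bilinear form that makes the trellis section a self-dual block code. From this we derived a mass formula for all lengths, degrees and fields. We also showed that, for $n\ge56$ and apart from module duality in characteristic two, almost all self-dual codes reach the Costello bound. The number $56$ comes from the estimates in Proposition~\ref{P-count} and is probably not optimal. For smaller lengths we have proved only linear growth with a smaller constant, and we have not proved a matching upper bound on the typical free distance.

\end{document}
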